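\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\gain}{\mathrm{gain}}

\begin{document}
\title{A short proof that decision tree heuristics\\ can fail in the smoothed setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy heuristics for learning decision trees can be exponentially far from optimal. Blanc, Lange, Qiao, and Tan (2021) constructed targets of depth $O(k/\delta)$ on which these heuristics need depth $2^k$ to beat error $\Omega(\delta)$, under every product distribution with marginals in $[\delta,1-\delta]$. This refuted a conjecture of Brutzkus, Daniely, and Malach about the smoothed setting.

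We give a short, self-contained proof of their theorem. The original argument combines the Gilbert--Varshamov bound, Fourier analysis, second-order estimates for the impurity function, and Hoeffding's inequality. Ours needs one union bound and the fact that a concave function lies above its chords. It works for every $k$, with absolute constants, and for every strictly concave impurity function, including entropy.
\end{abstract}

\section{Introduction}

ID3~\cite{Qui86}, C4.5~\cite{Qui93}, and CART~\cite{BFSO84} grow a decision tree from the root down. They measure how mixed the labels at a node are by applying a concave \emph{impurity function} $\G$ to the average label, and they query the variable that lowers this measure the most in expectation. The usual choices for $\G(p)$ are the binary entropy, the Gini function $4p(1-p)$, and the function $2\sqrt{p(1-p)}$ of Kearns and Mansour~\cite{KM96}. A basic question is how much is lost by looking only one query ahead:
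\begin{quote}
{\sl If the target has a shallow decision tree, must these heuristics become accurate at a comparable depth?} \hfill $(\diamondsuit)$
\end{quote}

\subsection{Background and prior work}

\paragraph{Parities and smoothing.}
Under the uniform distribution the answer is no. When the target is the parity of two variables, every first query looks equally useless~\cite{KM96}. This example is fragile, however. Brutzkus, Daniely, and Malach~\cite{BDM20} showed that ID3 learns $k$-juntas (functions of only $k$ of the variables) at depth $k$ once the marginals of a product distribution are randomly perturbed. They conjectured a similar guarantee for all depth-$k$ decision trees.

\paragraph{A counterexample that survives smoothing.}
Blanc, Lange, Qiao, and Tan~\cite{BLQT21} disproved the conjecture. Their targets are hard under every product distribution that is \emph{balanced}, meaning that its marginals are bounded away from $0$ and $1$. Small perturbations therefore do not help.

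\begin{theorem}[\cite{BLQT21}; informal]\label{thm:informal}
There are decision trees of depth $O(k)$ that greedy heuristics cannot learn accurately at depth less than $2^k$, under any balanced product distribution.
\end{theorem}

Their target uses $O(k)$ \emph{addressing bits} to select one of exponentially many \emph{memory bits}, and outputs the selected bit. No single addressing bit says much about the address, so the heuristic spends its queries on the memory.

\subsection{This work: An elementary proof}

We keep this plan and simplify each of the three steps that carry it out.

\begin{enumerate}
\item {\sl Hiding the address.} Blanc et al.\ take a code of large distance from the Gilbert--Varshamov bound, estimate the bias of the parity given by each codeword, and apply Fourier inversion. We view each biased bit as being a fair coin with probability $2\delta$. A subset sum of vectors is \emph{exactly} uniform once the vectors attached to fair coins span the space, and a union bound shows that random vectors almost always do.

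\item {\sl Comparing queries.} They bound each purity gain from both sides using bounds on $\G''$. We do not estimate any gain. The two conditional means produced by an addressing bit lie between the two produced by a memory bit, and concavity then decides the comparison.

\item {\sl Bounding the error.} They complete the tree and apply Hoeffding's inequality to the average label at a random leaf. We double the memory, so that every leaf misses half of it.
\end{enumerate}

The resulting proof invokes no outside theorem, and it gives slightly more. The formal statement in~\cite{BLQT21} assumes that $\G''$ is bounded, which excludes entropy and $2\sqrt{p(1-p)}$, and its proof takes $k$ large in terms of $\G$ and $\delta$. Both restrictions disappear. The agnostic lower bound of~\cite{BLQT21} also follows in a few lines.

\subsection{Related work}

The only earlier proof of Theorem~\ref{thm:informal} that we know is that of~\cite{BLQT21}. From it we take the addressing function with a linearly computed address, the strategy of showing that memory bits come first by comparing conditional means, and the idea of fixing most of the memory in the agnostic case.

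The tools that we substitute are standard, and our contribution is to show that they suffice. Linear extraction from a mix of fair and fixed bits goes back to Chor et al.~\cite{CGHFRS85}. For independent biased bits it was studied by Lacharme~\cite{Lac08} and by Zhou and Bruck~\cite{ZB12}, whose Lemma~4 is a Fourier-analytic counterpart of our Lemma~\ref{lem:spread}. Writing a biased bit as a mixture involving a fair coin is a common device; see e.g.~\cite[Section~4.1.2]{ACGLR22}. Our union bound is the classical one for random linear codes on the erasure channel. The chord picture behind Lemma~\ref{lem:chord} is also well known, and Zimmermann~\cite{Zim19} uses it to compare splits.

Other recent work treats different questions. Tan, Klusowski, and Balasubramanian~\cite{TKB24} prove statistical lower bounds for greedy regression trees. Soltani Moakhar et al.~\cite{SGBH26} prove upper bounds under product distributions for a heuristic that splits on influence instead of purity gain.

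\section{Preliminaries}

Throughout, $\delta\in(0,\frac12]$. A product distribution $\D$ on $\zo^n$ is \emph{$\delta$-balanced} if each $p_i=\Pr[x_i=1]$ lies in $[\delta,1-\delta]$. Probabilities and expectations refer to such a distribution unless we say otherwise. The \emph{error} of a tree $T$ on a target $f$ is $\Pr[T\ne f]$. A \emph{restriction} $\pi$ assigns values to some variables, and $f_\pi$ is the function that overwrites those variables with these values and then evaluates $f$.

The only property of the impurity function $\G:[0,1]\to[0,1]$ that we use is \emph{strict concavity}: between the endpoints of any chord, $\G$ lies strictly above the chord. The $(\alpha,L)$-impurity functions of~\cite{BLQT21} satisfy $-L\le\G''\le-\alpha<0$, so they are strictly concave. So are the three examples in the introduction.

\begin{definition}[Purity gain]
For $f:\zo^n\to\zo$, set
\[
\gain(f,x_i)=\G(\E[f])-p_i\,\G(\E[f_{x_i=1}])-(1-p_i)\,\G(\E[f_{x_i=0}]).
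\]
\end{definition}

\begin{definition}[Greedy trees]
A decision tree is \emph{greedy} for $(f,\D,\G)$ if each internal node queries a variable maximizing $\gain(f_\pi,\cdot)$, where $\pi$ records the answers on the path to that node. Tie-breaking, stopping, and leaf labels are arbitrary.
\end{definition}

A $\G$-impurity-based heuristic, in the sense of~\cite{BLQT21}, is exactly an algorithm that always outputs a greedy tree. To decide which of two variables it prefers, we look at
\[
\Delta(f,x_i)=\big|\E[f_{x_i=1}]-\E[f_{x_i=0}]\big|.
\]

\begin{lemma}\label{lem:chord}
Let $\D$ be $\delta$-balanced and $\G$ strictly concave. If $\Delta(f,x_i)<\delta\cdot\Delta(f,x_j)$, then $\gain(f,x_i)<\gain(f,x_j)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chord}]
Let $\mu=\E[f]$. For $t\in\{i,j\}$, the random variable $M_t=\E[f\mid x_t]$ has mean $\mu$, and $\gain(f,x_t)=\G(\mu)-\E[\G(M_t)]$.

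The two values of $M_j$ lie on opposite sides of $\mu$, at distances $p_j\Delta(f,x_j)$ and $(1-p_j)\Delta(f,x_j)$. Both distances are at least $\delta\Delta(f,x_j)$. The values of $M_i$ are within $\Delta(f,x_i)$ of $\mu$, so they lie strictly between those of $M_j$. Let $\ell$ be the affine function that agrees with $\G$ at the two values of $M_j$. Then
\[
\E[\G(M_i)]>\E[\ell(M_i)]=\ell(\mu)=\E[\ell(M_j)]=\E[\G(M_j)].\qedhere
\]
\end{proof}

\section{Proof overview and formal statements of our results}

Suppose that the target outputs the memory bit $y_z$, where the address $z$ takes $N$ values. If $z$ were uniform, and stayed uniform when any one addressing bit was fixed, then memory bits would have $\Delta=1/N$ and addressing bits would have $\Delta=0$. By Lemma~\ref{lem:chord}, we can afford to let uniformity fail with probability about $\delta/N$.

We find a map $h$ on $O(\log(N/\delta)/\delta)$ bits whose output is uniform to this accuracy, and we set $z=h(x)+h(x')$ for two separate blocks $x$ and $x'$. Fixing a bit disturbs only one block, and the other acts as a one-time pad. A greedy tree of depth less than $N/2$ therefore reads only memory bits, and about half of the time it misses the one that matters.

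\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
For every $\delta\in(0,\frac12]$ and integer $k\ge1$ there is a boolean function $f_k$ with the following properties.
\begin{enumerate}
\item[(1)] It has a decision tree of depth at most $10k/\delta$.
\item[(2)] For every $\delta$-balanced product distribution $\D$ and every strictly concave $\G$, each greedy tree for $(f_k,\D,\G)$ has depth at least $2^k$ or error at least $\delta/3$.
\end{enumerate}
\end{theorem}

This contains the main theorem of Blanc et al.~\cite[Theorem~4]{BLQT21}, for all $\alpha$ and $L$ at once. The same lemmas handle targets that are close to juntas.

\begin{theorem}[The agnostic setting]\label{thm:agnostic}
For all $\delta,\eps\in(0,\frac12]$ and every integer $k\ge1$ there is a boolean function $g_k$ with the following properties under every $\delta$-balanced product distribution $\D$.
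\begin{enumerate}
\item[(1)] It agrees with a junta on $O\big((k+\log\frac1{\eps\delta})/\delta\big)$ variables with probability at least $1-\eps$.
\item[(2)] For every strictly concave $\G$, each greedy tree for $(g_k,\D,\G)$ has depth at least $2^k$ or error at least $(1-\eps)/2$.
\end{enumerate}
\end{theorem}

For fixed $\eps,\delta$ and large $k$, the junta has $O(k/\delta)$ variables, which recovers~\cite[Theorem~5]{BLQT21}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Addresses will be vectors in $\F_2^r$, for an integer $r\ge1$ chosen later. Set
\[
N=2^r,\qquad \eta=\frac{\delta}{2N},\qquad m=\left\lceil\frac1\delta\ln\frac N\eta\right\rceil,
\]
so that $N(1-\delta)^m\le Ne^{-\delta m}\le\eta\le\frac18$. We call a random address \emph{spread} if it takes each value in $\F_2^r$ with probability at least $(1-\eta)/N$.

\subsection{The Address is Spread}

\begin{lemma}\label{lem:spread}
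There is a map $h:\zo^m\to\F_2^r$ such that $h(x)$ is spread under every $\delta$-balanced product distribution on $\zo^m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $R\subseteq[m]$ contain each index independently with probability $2\delta$. Independently of $R$, choose independent uniform vectors $v_1,\dots,v_m\in\F_2^r$. Say that $R$ \emph{spans} if $\{v_i:i\in R\}$ spans $\F_2^r$. If it does not, then some $u\ne0$ satisfies $\langle u,v_i\rangle=0$ for all $i\in R$. For a fixed $u\ne0$, the $m$ events ``$i\in R$ and $\langle u,v_i\rangle=1$'' are independent, each of probability $\delta$. A union bound over $u$ gives
\[
\Pr[R\text{ does not span}]\le N(1-\delta)^m\le\eta.
\]
By averaging, we can fix $v_1,\dots,v_m$ so that this bound holds over the choice of $R$ alone. Define $h(x)=\sum_i x_iv_i$.

Now take any marginals $p_1,\dots,p_m\in[\delta,1-\delta]$. To sample $x$, first draw $R$, and then draw the bits independently. For $i\in R$, let $x_i$ be a fair coin. For $i\notin R$, let $x_i=1$ with probability $(p_i-\delta)/(1-2\delta)\in[0,1]$; this case never occurs if $\delta=\frac12$. The resulting bits are independent with means $p_i$, as required.

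Condition on a spanning $R$ and on the bits outside $R$. Then $h(x)$ is a surjective affine function of the fair coins, so it is uniform on $\F_2^r$. Since $R$ spans with probability at least $1-\eta$, the address $h(x)$ is spread.
\end{proof}

Our target has addressing bits $x,x'\in\zo^m$ and one memory bit $y_a$ for each $a\in\F_2^r$:
\[
F(x,x',y)=y_z,\qquad\text{where } z=h(x)+h(x').
\]
Reading $x$, $x'$, and then $y_z$ computes $F$ in depth $2m+1$.

A translate of a spread address is spread, and hence so is the sum of a spread address and any independent one. Therefore \emph{$z$ is spread, and it remains spread when any one addressing bit is fixed}, since the other block is unaffected.

\subsection{Memory Bits Beat Addressing Bits}

\begin{lemma}\label{lem:memory}
Let $\D$ be $\delta$-balanced and $\G$ strictly concave. Suppose that $\pi$ fixes only memory bits and does not fix $y_a$. Then $\gain(F_\pi,w)<\gain(F_\pi,y_a)$ for every addressing bit $w$.
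\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
The difference $F_{\pi,y_a=1}-F_{\pi,y_a=0}$ is the indicator of the event $z=a$, so
\[
\Delta(F_\pi,y_a)=\Pr[z=a]\ge\frac{1-\eta}{N}>\frac1{2N}.
\]
For $b\in\zo$, write $\Pr[z=s\mid w=b]=(1-\eta)/N+q_b(s)$. The numbers $q_b(s)$ sum to $\eta$, and they are nonnegative because $z$ remains spread. Let $c_s\in[0,1]$ be the mean of $y_s$ after applying $\pi$. The memory is independent of the addressing bits, so
\[
\E[F_{\pi,w=b}]=\frac{1-\eta}{N}\sum_s c_s+\sum_s q_b(s)\,c_s.
\]
The first term does not depend on $b$, and the second lies in $[0,\eta]$. Hence
\[
\Delta(F_\pi,w)\le\eta=\frac{\delta}{2N}<\delta\cdot\Delta(F_\pi,y_a),
\]
and Lemma~\ref{lem:chord} applies.
\end{proof}

\subsection{Shallow Trees Miss Half the Memory}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $2^k<1/\delta$, let $f_k$ be the parity of $2^k$ bits, which has depth less than $1/\delta$. Every leaf of a tree of depth less than $2^k$ misses one of these bits. Whatever the other bits are, that bit makes the leaf's label wrong with probability at least $\delta$.

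Otherwise, let $f_k=F$ with $r=k+1$. Then $N/\eta=2^{2k+3}/\delta\le2^{3k+3}\le2^{6k}$. Since $k/\delta\ge2$, the depth of $f_k$ is at most
\[
2m+1\le(12\ln2)\,k/\delta+3\le10k/\delta.
\]

Let $T$ be a greedy tree of depth less than $2^k=N/2$. It queries no addressing bit: at the first such query on a path, only memory bits would be fixed, and not all of them, contradicting Lemma~\ref{lem:memory}.

Condition on reaching a leaf of $T$, with label $b$. This fixes fewer than $N/2$ memory bits and leaves the joint distribution of the other variables unchanged. For each unfixed $y_a$, the event ``$z=a$ and $y_a\ne b$'' has probability at least $\delta(1-\eta)/N$. These events are disjoint, and $T$ errs on each of them. So at every leaf the conditional error is at least
\[
\frac N2\cdot\frac{\delta(1-\eta)}N\ge\frac\delta3.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:agnostic}}

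Following~\cite{BLQT21}, we replace most of the memory by constants, half of them $0$ and half of them $1$.

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Take $F$ from Section~\ref{sec:main} with $r=k+\lceil\log_2(2/\eps)\rceil$. Then $2^k/N$ and $\eta$ are both at most $\eps/2$, and $m=O\big((k+\log\frac1{\eps\delta})/\delta\big)$. Call $2^k$ of the addresses \emph{free}, and split the others into sets $A^0$ and $A^1$ of equal size. Let $g_k$ be the restriction of $F$ that sets $y_a=b$ for all $b\in\zo$ and $a\in A^b$. Since $z$ is spread,
\begin{equation}\label{eq:half}
\Pr[z\in A^b]\ge\frac{(1-\eta)(1-2^k/N)}2\ge\frac{1-\eps}2\qquad\text{for } b\in\zo.
\end{equation}
The indicator of $z\in A^1$ is a $2m$-junta. It equals $g_k$ whenever $z\in A^0\cup A^1$, which has probability at least $1-\eps$.

Let $T$ be a greedy tree of depth less than $2^k$. Every path misses a free memory bit, so Lemma~\ref{lem:memory} again rules out a first query to an addressing bit. The output of $T$ is therefore independent of $z$. When this output is $b$, the tree errs if $z\in A^{1-b}$. By~\eqref{eq:half}, its error is at least $(1-\eps)/2$.
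\end{proof}

\section{Conclusion}

The negative answer to $(\diamondsuit)$ in the smoothed setting rests on two elementary facts. All $\delta$-balanced product distributions can be sampled using the same random set of fair coins, and all strictly concave impurity functions prefer the wider of two nested splits. The first fact makes the target independent of the distribution, and the second makes it independent of the heuristic.

\end{document}
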